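\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{prop*}{Proposition}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\newcommand{\inn}[1]{\langle #1\rangle}

\title{The Representer Theorem for Metric and Preference Learning:\\ A Short Proof via Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Morteza's representer theorem for learning a Mahalanobis metric together with an ideal point in a Hilbert space. We encode the two unknowns in a single utility function. The loss depends only on the values of this function at the samples, and the regularizer is its maximum. The theorem then comes down to the fact that a maximum over a subset is at most the maximum over the whole set. The proof covers every loss function and every extension of the metric. It uses neither a metric-dependent orthogonal decomposition nor the Pythagorean theorem, and it also applies to concave utilities that come from no inner product.
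\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}
In the ideal point model, a user shown two items picks the one nearer to a hidden point $u$. When the Mahalanobis metric $A$ that measures nearness is hidden too, both must be learned from the user's answers \cite{XD20,CMVN22}. Morteza \cite{Mor25} posed this task in a Hilbert space $\cH$ with the regularizer $\Norm{u}_A^2$. The main theorem of that paper says that the problem is equivalent to its counterpart on the finite-dimensional span $V$ of the samples.

The proof in \cite{Mor25} adapts the classical argument for representer theorems. Each candidate metric $A$ is shown to define a new Hilbert space structure on $\cH$. The ideal point is decomposed orthogonally in that structure, and the two components are followed through the loss and the regularizer.

We work instead with the function $g(z)=\Norm{u}_A^2-\Norm{z-u}_A^2$. In terms of $g$, the objective is
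\[
(\text{a function of the values of $g$ at the samples})+\lambda\max g.
\]
Restricting $g$ to $V$ leaves the first term unchanged. It lowers the second unless the maximizer of $g$, which is $u$, already lies in $V$. The only thing left to check is that the restricted functions are exactly the functions of the same form on $V$. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{Mor25} at full strength (Theorem \ref{thm:main}). The proof takes less than a page and has no auxiliary lemmas. Its tools are the ordinary projection onto $V$ and the invertibility of a positive definite matrix.
\item We show that the same argument gives a representer theorem for non-quadratic preference models (Proposition \ref{prop:concave}).
\end{itemize}

Section \ref{sec:problem} states the learning problem, and Section \ref{sec:utility} rewrites it in terms of utilities. Section \ref{sec:repr} states the results and compares the two proofs. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{sec:proofs}.

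\section{Metric and Preference Learning Problem in Hilbert Spaces}
\label{sec:problem}
We use the setting of \cite{Mor25}. Let $\cH$ be a real Hilbert space with inner product $\inn{\cdot,\cdot}$. Fix samples $S=\{x_1,\dots,x_m\}\subset\cH$, possibly linearly dependent, and put $V=\operatorname{span}S$. Throughout, $X$ stands for either $\cH$ or $V$.

\begin{deff}[\cite{Mor25}]
Let $\cF_X$ be the set of bounded self-adjoint operators $A:X\to X$ for which there is a $c>0$ with
\[
\Norm{x}_A^2:=\inn{Ax,x}\ge c\Norm{x}^2\qquad\text{for all }x\in X.
\]
An operator $A\in\cF_\cH$ is a \emph{Mahalanobis extension} of $B\in\cF_V$ if $\inn{Ax,x'}=\inn{Bx,x'}$ for all $x,x'\in V$.
\end{deff}

The data are pairs $(z_1^i,z_2^i)\in S\times S$ with labels $y^i\in\{-1,+1\}$, for $1\le i\le n$. Fix $\lambda>0$ and an arbitrary function $\ell:\R\times\{-1,+1\}\to\R$. For $(A,u)\in\cF_X\times X$, set
\[
J_X(A,u)=\frac1n\sum_{i=1}^n\ell\big(\Norm{z_1^i-u}_A^2-\Norm{z_2^i-u}_A^2,\;y^i\big)+\lambda\Norm{u}_A^2 .
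\]
The two problems to be compared are
\begin{align}
&\min_{A\in\cF_\cH,\;u\in\cH}J_\cH(A,u),\tag{R}\label{eq:R}\\
&\min_{B\in\cF_V,\;v\in V}J_V(B,v).\tag{F}\label{eq:F}
\end{align}
A \emph{solution} is a feasible pair that attains the infimum. We do not assume that solutions exist or that the infima are finite.

\section{Utility Functions}
\label{sec:utility}
\begin{deff}[Utility function]
The \emph{utility} of a pair $(A,u)\in\cF_X\times X$ is the function on $X$ given by
\begin{equation}
\label{eq:g}
g_{A,u}(z):=\Norm{u}_A^2-\Norm{z-u}_A^2=\inn{2Au-Az,\,z}.
\end{equation}
\end{deff}

The second expression comes from expanding the square. The first shows that $g=g_{A,u}$ has maximum $\Norm{u}_A^2$, attained at $u$ and nowhere else. It also shows that the argument of $\ell$ in the $i$th comparison is $g(z_2^i)-g(z_1^i)$. Hence
\begin{equation}
\label{eq:key}
J_X(A,u)=L(g)+\lambda\max_X g,\qquad\text{where}\quad L(g):=\frac1n\sum_{i=1}^n\ell\big(g(z_2^i)-g(z_1^i),\,y^i\big).
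\end{equation}

\begin{rmk}
Comparisons are unaffected when a constant is added to the utility. The constant in \eqref{eq:g} is chosen so that $g(0)=0$. This choice turns the regularizer into a maximum, and it is preserved by restriction to a subspace.
\end{rmk}

\section{Representer Theorems via Utility Functions}
\label{sec:repr}
\paragraph{The Theorem for the Simultaneous Task}
The following is \cite[Theorem 5]{Mor25}. We state the equality of optimal values whether or not they are attained.

\begin{thm}[Representer theorem]
\label{thm:main}
Problems \eqref{eq:R} and \eqref{eq:F} have the same infimum. Let $A^*\in\cF_\cH$ be any Mahalanobis extension of $B^*\in\cF_V$, and let $u\in\cH$. Then $(A^*,u)$ solves \eqref{eq:R} if and only if $u\in V$ and $(B^*,u)$ solves \eqref{eq:F}.
\end{thm}
\begin{proof}
The proof is given in Appendix \ref{sec:proofs}.
\end{proof}

\begin{rmk}[Comparison with the original proof]
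The proof in \cite{Mor25} rests on four other results of that paper. Proposition 1 identifies $\cF_\cH$ with the equivalent inner products on $\cH$, using the Riesz representation theorem. Theorem 3 and Lemma 12 restrict and extend metrics through the decomposition $\cH=V\oplus V^\perp$. Proposition 4 introduces a second decomposition, orthogonal with respect to $A$, and applies the Pythagorean theorem to cancel the normal component of $u$ from every comparison. The regularizer then needs an estimate of its own.

Here restriction and extension take one formula each. The new Hilbert space structure, the second decomposition, the cancellation and the norm estimate are all replaced by \eqref{eq:key} and the inclusions $S\subset V\subset\cH$. The maximizer of $g_{A,u}$ on $V$ is the same point that \cite{Mor25} obtains by $A$-orthogonal projection, but we never need to split $u$ or its norm.
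\end{rmk}

\paragraph{An Illustrative Example}
We revisit the planar example of \cite{Mor25}, in which
\[
\cH=\R^2,\qquad V=\R e_1,\qquad A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad u=(0,a)^\top .
\]
The maximum of the utility over the plane is $\Norm{u}_A^2=2a^2$. On $V$ the utility is the parabola $g(te_1)=2at-t^2$, whose maximum is $a^2$. This parabola is the utility of the pair $B=1$, $v=ae_1$. So $(B,v)$ has the same loss as $(A,u)$ and half the penalty.

\paragraph{A Theorem beyond Mahalanobis Metrics}
The right side of \eqref{eq:key} does not mention a metric, so it makes sense for other preference models. Let $\cG_X$ be the set of continuous, strictly concave functions $g:X\to\R$ that vanish at $0$, attain their maximum, and tend to $-\infty$ as $\Norm{z}\to\infty$. The unique maximizer of such a $g$ serves as its ideal point. In general $g$ supplies no inner product in which to decompose that point, but our argument still applies.

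\begin{prop}
\label{prop:concave}
Put $K_X(g)=L(g)+\lambda\max_Xg$ for $g\in\cG_X$. Then $\inf K_\cH=\inf K_V$. A function $g\in\cG_\cH$ minimizes $K_\cH$ if and only if its maximizer lies in $V$ and $g|_V$ minimizes $K_V$.
\end{prop}
\begin{proof}
The proof is given in Appendix \ref{sec:proofs}. Theorem \ref{thm:main} does not depend on it.
\end{proof}

\section{Related Works}
\label{sec:related}
\paragraph{Representer Theorems}
These theorems go back to work on splines \cite{KW71}. The standard proof by orthogonal decomposition is given in \cite{SHS01}. Versions for metric learning without an ideal point appear in \cite{CKTK10,JKDD12,TCMNV25}. Theorem \ref{thm:main}, the regularizer $\Norm{u}_A^2$ and the formula $B=PA|_V$ used below are taken from \cite{Mor25}, which contains the only earlier proof of the theorem that we know. Our extension operator is a multiple of the identity plus an operator of finite rank, a form familiar from \cite{JKDD12}.

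\paragraph{Ideal Point Models}
The model is due to Coombs \cite{Coo50}, and treating it as a quadratic utility is classical in psychometrics \cite{Car72}. Canal, Mason, Vinayak and Nowak \cite{CMVN22} use the fact that differences of squared distances are linear in $(A,Au)$, which underlies the second expression in \eqref{eq:g}. The closest result to our restriction step is due to Wang, So and Vinayak \cite[Section 4.2]{WSV24}. For items in a subspace of $\R^d$, they replace $u$ by a ``phantom ideal point'' that gives the same comparisons. That point is defined by the same linear equation as our $v$. Their lemma does not treat a regularizer.

\paragraph{Variational Formulas}
The identity $\inn{A^{-1}w,w}=\max_z\,(2\inn{w,z}-\inn{Az,z})$ is the usual formula for the convex conjugate of a quadratic form \cite[Section 3.3]{BV04}. Restricting such a problem to a finite-dimensional subspace is the principle of the Ritz method \cite{Rit09}. What we add is the observation that, for $w=Au$, the function being maximized is also the function that scores the items. One restriction therefore handles both the loss and the regularizer.

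\section{Conclusion}
\label{sec:con}
The regularizer $\Norm{u}_A^2$ is the largest utility available anywhere in the space, while the loss sees only the utilities of the samples. Passing to the span of the samples therefore keeps the loss and cannot raise the penalty. Since every utility on the span extends to the whole space at no extra cost, the representer theorem follows.

\appendix
\section{Proofs of Main Results}
\label{sec:proofs}
Let $P:\cH\to V$ be the ordinary projection, $Px=\sum_k\inn{x,e_k}e_k$ for an orthonormal basis $(e_k)$ of $V$. For $z\in V$ and $x\in\cH$ we have $Pz=z$ and $\inn{Px,z}=\inn{x,z}$.

\begin{thm*}[Theorem \ref{thm:main}, restated]
Problems \eqref{eq:R} and \eqref{eq:F} have the same infimum. Let $A^*\in\cF_\cH$ be any Mahalanobis extension of $B^*\in\cF_V$, and let $u\in\cH$. Then $(A^*,u)$ solves \eqref{eq:R} if and only if $u\in V$ and $(B^*,u)$ solves \eqref{eq:F}.
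\end{thm*}

\begin{proof}
\emph{Restriction.} Let $(A,u)\in\cF_\cH\times\cH$ have utility $g$. The operator $B=PA|_V$ has the same bilinear form on $V$ as $A$, so $B\in\cF_V$. Since $B$ is positive definite and $\dim V<\infty$, there is a $v\in V$ with $Bv=PAu$. By \eqref{eq:g},
\[
g(z)=\inn{P(2Au-Az),z}=\inn{2Bv-Bz,z}=g_{B,v}(z)\qquad\text{for all }z\in V.
\]
As $S\subset V\subset\cH$, equation \eqref{eq:key} gives
\begin{equation}
\label{eq:down}
J_\cH(A,u)=L(g)+\lambda\max_\cH g\;\ge\;L(g)+\lambda\max_V g=J_V(B,v).
\end{equation}
The inequality is strict if $u\notin V$, because $u$ is the only maximizer of $g$ and so $g(u)>g(v)$.

\emph{Extension.} Let $B\in\cF_V$. Choose $c>0$ such that $B-cI$ is positive semidefinite, and define the bounded operator $A=cI+(B-cI)P$ on $\cH$. Its bilinear form
\[
\inn{Ax,x'}=c\inn{x,x'}+\inn{(B-cI)Px,Px'}
\]
is symmetric, is at least $c\Norm{x}^2$ when $x'=x$, and equals $\inn{Bx,x'}$ on $V$. Thus $B$ has a Mahalanobis extension. For \emph{any} such extension $A$,
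\begin{equation}
\label{eq:up}
J_\cH(A,v)=J_V(B,v)\qquad\text{for all }v\in V,
\end{equation}
since only norms of vectors in $V$ occur.

\emph{Conclusion.} By \eqref{eq:down} and \eqref{eq:up}, the two problems have the same infimum $\mu$. If $u\notin V$, then strictness in \eqref{eq:down} gives $J_\cH(A^*,u)>\mu$, so $(A^*,u)$ is not a solution. If $u\in V$, then \eqref{eq:up} shows that $J_\cH(A^*,u)=\mu$ exactly when $J_V(B^*,u)=\mu$.
\end{proof}

\begin{prop*}[Proposition \ref{prop:concave}, restated]
Put $K_X(g)=L(g)+\lambda\max_Xg$ for $g\in\cG_X$. Then $\inf K_\cH=\inf K_V$. A function $g\in\cG_\cH$ minimizes $K_\cH$ if and only if its maximizer lies in $V$ and $g|_V$ minimizes $K_V$.
\end{prop*}

\begin{proof}
Let $g\in\cG_\cH$. The function $g|_V$ has compact superlevel sets, so it attains its maximum and belongs to $\cG_V$. As in \eqref{eq:down}, we have $K_\cH(g)\ge K_V(g|_V)$, with equality exactly when the maximizer of $g$ lies in $V$.

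Conversely, extend $h\in\cG_V$ to the continuous function $g(z)=h(Pz)-\Norm{z-Pz}^2$. It is strictly concave, since two distinct points differ in $Pz$ or in $z-Pz$. It tends to $-\infty$ as $\Norm{z}\to\infty$, since both terms are bounded above and $\max(\Norm{Pz},\Norm{z-Pz})\ge\Norm{z}/2$. It vanishes at $0$ and attains its maximum at the maximizer of $h$. Hence $g\in\cG_\cH$ and $K_\cH(g)=K_V(h)$.

The two infima therefore have a common value $\mu$. A function $g\in\cG_\cH$ minimizes $K_\cH$ exactly when both inequalities in $K_\cH(g)\ge K_V(g|_V)\ge\mu$ are equalities, which is the claim.
\end{proof}

\end{document}
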